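\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\LL}{\mathscr{L}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{\bf A quantitative converse to the unbiasedness of extended Gini index estimators, with extremal discrete populations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how far from the gamma family a population can be if all of its extended Gini index estimators of order $m$ are unbiased at a single sample size $n\ge m$. Populations are assumed positive and non-degenerate, with finite mean. For a Gini coefficient bounded away from $0$ and $1$, we prove that the Kolmogorov distance to the gamma family is $O(1/m)$, uniformly in $n$, and that this rate is optimal. The bound tolerates a small bias. It follows that, for every non-gamma population and every large enough fixed $m$, the largest absolute bias is at least a constant times $1/n$ for all $n\ge m$. Optimality comes from a construction: for all $n\ge m\ge2$, some population with $\lceil m/2\rceil+1$ support points makes all the estimators of order $m$ exactly unbiased at sample size $n$, and no population with fewer points does.
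\end{abstract}

\noindent{\small{\bfseries Keywords.} Gamma distribution, extended Gini index, bias, stability of characterizations, Gaussian quadrature, Stein's method.}\\
{\small{\bfseries Mathematics Subject Classification (2010).} MSC 62E10 $\cdot$ MSC 62G30 $\cdot$ MSC 60E15.}

\section{Introduction}

The extended Gini index of \cite{VS-ext} measures inequality by comparing the $j$th and $k$th smallest incomes in a random group of $m$ individuals. It contains the classical Gini coefficient and the $m$th Gini index of \cite{Gavilan2024}. Its natural estimator is a ratio, so one expects it to be biased. Nevertheless, \cite{VS-ext} showed that under a gamma population the bias vanishes for all $j,k,m$ and all sample sizes $n\ge m$, building on \cite{Deltas2003}, \cite{Baydil2025} and \cite{VS-mth}.

Later work has enlarged the class of indices, first to linear combinations of order statistics \citep{VS-linear} and then to homogeneous kernels \citep{VSQ2026}, while keeping the gamma assumption. Outside that family, exact bias formulas are available, with explicit forms for Poisson and geometric populations \citep{VS-tilt} and for gamma mixtures \citep{VQ2026}. These results do not say how restrictive unbiasedness is. The related characterizations of the gamma law assume much more, such as independence of the sample sum from a scale-free statistic \citep{Lukacs1955,LinStoyanov2025}, or invariance up to scale under every exponential tilt \citep{VS-tilt}. The closest analogue for location is due to \cite{Govindarajulu1966}, who characterized the normal law by the covariances between order statistics and the sample mean, using every sample size.

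In this paper, we fix one order $m$ and one sample size $n$, so that unbiasedness for all $(j,k)$ amounts to only $m-1$ scalar equations. We consider positive, non-degenerate populations with finite mean, and we assume neither a density nor any higher moment. Our first result is that, if the Gini coefficient lies in $[\eta,1-\eta]$ and all the biases are at most $3^{-m}/n$ in absolute value, then the population is within $C_\eta/m$ of a gamma law in Kolmogorov distance (Theorem \ref{thm:rigid}). Our second result is that the smallest number of support points compatible with exact unbiasedness is $\lceil m/2\rceil+1$ (Theorem \ref{thm:atoms}). For large $m$, these extremal populations can be given any Gini coefficient in $[\eta,1-\eta]$, and therefore the rate $1/m$ cannot be improved (Corollary \ref{cor:sharp}). To our knowledge, no bound of either kind was known.

These results show how much room there is for weakening the gamma assumption. They also show that this room is governed by the order $m$: however large the chosen sample size is, the worst-case distance remains of order $1/m$. The freedom to vary $(j,k)$ is what drives the proofs. It turns unbiasedness into the equality of the first $m-1$ moments of two probability laws on the unit interval, which allows us to use the classical theory of moments and quadrature.

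The paper is arranged in five further sections. Section \ref{sec:2} expresses the bias as a difference of moments. Section \ref{sec:3} bounds the distance to the gamma family and deduces a lower bound on the bias. Section \ref{sec:4} constructs the extremal populations. Section \ref{sec:5} describes the smallest cases, and Section \ref{sec:6} concludes.

\section{Bias of the extended Gini index estimator}\label{sec:2}

By a {\bf population} we mean the law of a non-degenerate random variable $X$ with $\Pp(X>0)=1$ and $\mu=\E[X]<\infty$. We write $F$ for its distribution function and $Q$ for its left-continuous quantile function. Let $X_1,X_2,\ldots$ be independent copies of $X$, and let $S_n=X_1+\cdots+X_n$. For $2\le m\le n$ and $1\le j\le k\le m$, the {\bf extended Gini index} and its {\bf estimator} are
\[
IG_m(j,k)=\frac{\E[X_{k:m}-X_{j:m}]}{m\mu},
\qquad
\widehat{IG}_m(j,k)=\frac{n}{mS_n}\binom nm^{-1}\sum_{\bf i}\,[X_{k:{\bf i}}-X_{j:{\bf i}}].
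\]
Here ${\bf i}$ runs over the subsets of $\{1,\ldots,n\}$ of size $m$, and $X_{k:{\bf i}}$ is the $k$th smallest observation indexed by ${\bf i}$. The Gini coefficient is $G=IG_2(1,2)\in(0,1)$. We study
\[
\beta_{m,n}(F)=\max_{j\le k}\big|\E[\widehat{IG}_m(j,k)]-IG_m(j,k)\big|,
\qquad
d(F)=\inf_{\alpha,\lambda>0}\ \sup_{x}|F(x)-\Phi_{\alpha,\lambda}(x)|,
\]
where $\Phi_{\alpha,\lambda}$ is the gamma distribution function with shape $\alpha$ and rate $\lambda$. Both quantities are scale invariant, so {\bf we take $\mu=1$ throughout}.

Let $\LL(z)=\E[e^{-zX}]$. Let $F_z(x)=\E[e^{-zX}\one_{\{X\le x\}}]/\LL(z)$ be the tilted law, with expectation operator $\E_z$, mean $\mu_z$ and quantile function $Q_z$. The mean $\mu_z$ decreases strictly from $\mu_0=1$, and
\[
\partial_zF_z(x)=\E_z[(\mu_z-X)\one_{\{X\le x\}}]=\E_z[(X-\mu_z)\one_{\{X>x\}}].
\]
We also index the tilts by the time $t=-\log\LL(z)$, for which ${\rm d}t/{\rm d}z=\mu_z$. Then
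\begin{equation}\label{eq:speed}
0\le\partial_tF_z(x)\le\min\left\{F_z(x),\ \frac{e^t}{\mu_z}\,\E[X\one_{\{X>x\}}]\right\}.
\end{equation}

Let $Z$ be a random variable with $\Pp(Z>z)=\LL^n(z)$, that is, with density $n\mu_z\LL^n(z)$. Then $T=-\log\LL(Z)$ is exponential with mean $1/n$, and \eqref{eq:speed} gives
\begin{equation}\label{eq:order}
F\le F_Z\le F+T,\qquad Q_Z\le Q.
\end{equation}
For $0<u<1$, define
\[
a(u)=\E[Q(u)-Q_Z(u)],\qquad
b(u)=\E\left[(1-\mu_Z)\frac{Q_Z(u)}{\mu_Z}\right],\qquad
\varepsilon=\E[1-\mu_Z]>0.
\]
Both functions are non-negative with integral $\varepsilon$, and $b$ is non-decreasing. We denote by $A$ and $B$ the probability laws with densities $a/\varepsilon$ and $b/\varepsilon$. Note that
\begin{equation}\label{eq:Qbar}
a-b=Q-\overline Q,\qquad\text{where}\quad
\overline Q(u)=\E\left[\frac{Q_Z(u)}{\mu_Z}\right]=n\int_0^\infty Q_z(u)\LL^n(z)\dd z.
\end{equation}

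The next identity is a quantile version of the Laplace transform formulas of \cite{Baydil2025}, \cite{delaPena2025} and \cite{VS-ext,VS-tilt}.

\begin{proposition}\label{prop:bias}
Let $p_k(u)=\binom{m-1}{k-1}u^{k-1}(1-u)^{m-k}$. Then
\begin{equation}\label{eq:bias}
\E[\widehat{IG}_m(j,k)]-IG_m(j,k)=\int_0^1(p_k-p_j)(b-a)\dd u.
\end{equation}
Every polynomial $w=\sum_{k=1}^m w_kp_k$ satisfies
\begin{equation}\label{eq:test}
\left|\int_0^1w(b-a)\dd u\right|\le m\,\beta_{m,n}(F)\max_k|w_k|.
\end{equation}
In particular, $\beta_{m,n}(F)=0$ if and only if $A$ and $B$ have the same moments up to order $m-1$.
\end{proposition}

\begin{proof}
We have $\E_z[X_{k:m}]=m\int_0^1p_kQ_z\dd u$. By symmetry, the identity $1/S_n=\int_0^\infty e^{-zS_n}\dd z$ and Tonelli's theorem,
\[
\E[\widehat{IG}_m(j,k)]=\frac nm\int_0^\infty\E_z[X_{k:m}-X_{j:m}]\,\LL^n(z)\dd z=\int_0^1(p_k-p_j)\overline Q\dd u.
\]
This proves \eqref{eq:bias}. The numbers $\int p_k(b-a)\dd u$ have sum zero and differ from one another by at most $\beta_{m,n}(F)$. Hence each has absolute value at most $\beta_{m,n}(F)$, which gives \eqref{eq:test}. Finally, the $p_k$ span the polynomials of degree less than $m$.
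\end{proof}

We now link $A$ to the income scale. Let $(Y,U)$ have the joint density
\begin{equation}\label{eq:coupling}
\varepsilon^{-1}\,\Pp\big(F(y)<u\le F_Z(y)\big),\qquad y>0,\quad 0<u<1.
\end{equation}
The event in \eqref{eq:coupling} equals $\{Q_Z(u)\le y<Q(u)\}$, so $U$ has law $A$.

\begin{proposition}\label{prop:r}
Let $r(x)=n\,\E[x/(x+S_{n-1})]$ and $\theta=(n-1)\varepsilon$. Then $\E[r(X)]=1$ and $\E[Xr(X)]=1+\theta$. Moreover, for every absolutely continuous $\varphi$ with integrable derivative,
\begin{equation}\label{eq:ibp}
\E[(r(X)-1)\varphi(X)]=\theta\,\E[\varphi'(Y)].
\end{equation}
\end{proposition}

\begin{proof}
The density of the mixture $\E[F_Z]$ with respect to $F$ is
\[
\E\left[\frac{e^{-Zx}}{\LL(Z)}\right]
=\frac n{n-1}\int_0^\infty e^{-zx}\,\E[S_{n-1}e^{-zS_{n-1}}]\dd z
=1+\frac{1-r(x)}{n-1}.
\]
Integrating $1$ and $x$ against this mixture gives the first two identities. Integrating $\one_{\{x>y\}}$ shows that the density $\E[F_Z(y)-F(y)]/\varepsilon$ of $Y$ equals $\E[(r(X)-1)\one_{\{X>y\}}]/\theta$. Fubini's theorem then gives \eqref{eq:ibp}.
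\end{proof}

\begin{remark}
If $r(x)$ were equal to $x$, then \eqref{eq:ibp} would say that $Y$ has the zero-biased law of $X$. \cite{LiuXia2022} showed that gamma laws are characterized by the equality of their zero-biased and size-biased versions, and combined this with Stein's method. The proof of Theorem \ref{thm:rigid} uses that idea. The main task is to obtain an approximate equality from finitely many biases.
\end{remark}

\section{Lower bound on the bias for non-gamma populations}\label{sec:3}

In this section we fix $\eta\in(0,1/2]$ and work under the assumption
\begin{equation}\label{eq:H}
\eta\le G\le1-\eta,\qquad 2\le m\le n,\qquad \beta_{m,n}(F)\le 3^{-m}/n.
\end{equation}
The letters $c$ and $C$ denote positive constants that depend only on $\eta$ and may change from line to line. We first show that \eqref{eq:H} controls the upper tail of $X$.

\begin{proposition}\label{prop:tail}
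Under \eqref{eq:H}, we have $\eta^2/4\le\theta\le5/\eta$. Moreover, for $0\le v\le1$ and $z\ge0$,
\begin{equation}\label{eq:tail}
\E|X-r(X)|\le\frac Cn,\qquad
\int_{1-v^2}^1Q\dd u\le C\Big(v+\frac1n\Big),\qquad
1-\mu_z\le C\Big(z+\frac1n\Big).
\end{equation}
\end{proposition}

\begin{proof}
Take $w(u)=2(1-u)$, whose coefficients $w_k$ lie in $[0,2]$. We have $\int wQ_z\dd u=\int_0^\infty(1-F_z)^2\dd x$, which equals $1-G\ge\eta$ at $z=0$. By \eqref{eq:order},
\[
0\le\int_0^1w(Q-Q_Z)\dd u\le2\int_0^\infty(1-F)(F_Z-F)\dd x\le2T.
\]
Hence $\int wa\dd u\le2/n$ and $\int wb\dd u\ge\E[(1-\mu_Z)(\eta-2T)]\ge\eta\varepsilon-2/n$. By \eqref{eq:test}, these integrals differ by at most $1/n$. Thus $\theta\le n\varepsilon\le5/\eta$.

Jensen's inequality gives $r(x)\ge nx/(x+n-1)$. By Proposition \ref{prop:r} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
1+\theta\ge\E\left[\frac{nX^2}{X+n-1}\right]
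=1+\frac{(n-1)^2}{n}\,\E\left[\frac{(X-1)^2}{X+n-1}\right]
\ge1+\frac14\big(\E|X-1|\big)^2.
\end{equation}
Since $\E|X-1|\ge G$, we get $\theta\ge\eta^2/4$.

The variable $X-r(X)$ has mean zero and is at most $X^2/(X+n-1)$. So \eqref{eq:second} gives the first bound in \eqref{eq:tail}. It also gives $\E[X\min\{X,n\}]\le C$. Therefore
\[
\int_{1-v^2}^1Q\dd u\le v\,\big(\E[X^2\one_{\{X\le n\}}]\big)^{1/2}+\E[X\one_{\{X>n\}}]\le C(v+1/n).
\]
Finally, $1-\mu_z\le\E[X(1-e^{-zX})]\le\max\{z,1/n\}\,\E[X\min\{X,n\}]$.
\end{proof}

Put $\alpha=1/\theta$ and $\Phi=\Phi_{\alpha,\alpha}$, and define
\[
\delta=\max\Big\{\frac1m,\ \sup_x|F(x)-\Phi(x)|\Big\},\qquad
\omega(u)=(u+\delta)^\theta,\qquad
\ell(u)=\int_0^uQ(u')\dd u'.
\]
The shape $\alpha$ lies in a compact subset of $(0,\infty)$ determined by $\eta$. Hence $\Phi(x)\le Cx^\alpha$ for all $x>0$, and $\Phi^{-1}(u)\le Cu^\theta$ for $u\le1/2$.

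The next result compares $Y$ with the size-biased law of $X$. The weight $\omega$ will compensate for the singularity of the Stein equation at the origin.

\begin{proposition}\label{prop:compare}
Under \eqref{eq:H}, for every $x>0$,
\[
\big|\Pp(Y\le x)-\E[X\one_{\{X\le x\}}]\big|\le C\,\omega(F(x))/m.
\]
\end{proposition}

\begin{proof}
Since $\omega\ge m^{-5/\eta}$, we may assume that $m$ is large. For the same reason, any quantity bounded by $Ce^{-cm}$ is at most $C\omega(u)/m$ for all $u$. We call such a quantity \emph{negligible}.

By \eqref{eq:tail}, there is $t_0=t_0(\eta)>0$ with $\mu_z\ge1/2$ for $z\le2t_0$. As ${\rm d}t/{\rm d}z=\mu_z$, the inequality $T\le t_0$ implies $Z\le2T$. Thus
\begin{equation}\label{eq:good}
\mu_Z\ge1/2\quad\text{and}\quad1-\mu_Z\le C(T+1/n)\qquad\text{on }\{T\le t_0\}.
\end{equation}
Also, $\varepsilon\ge c/n$, so $\Pp(T>t_0)/\varepsilon=e^{-nt_0}/\varepsilon$ is negligible.

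Let $\rho(u,u')=m|\sqrt{1-u}-\sqrt{1-u'}|$, and cover $[0,1]$ by the cells
\[
I_i=\{u:\ i-1\le m\sqrt{1-u}\le i\},\qquad i=1,\ldots,m.
\]
Call a non-negative measure $\nu$ \emph{regular} if $\nu(I_i)\le C\omega(u)/m$ for all $i$ and all $u\in I_i$. Since $|u-u'|\le2\delta\rho(u,u')$, we have $\omega(u')\le C\{1+\rho(u,u')\}^\theta\omega(u)$. Fix an even integer $\kappa\ge5/\eta+2$. Summing over the cells shows that a regular measure satisfies
\begin{equation}\label{eq:regular}
\int\{1+\rho(u,u')\}^{-\kappa}\,\nu({\rm d}u')\le C\omega(u)/m,\qquad0\le u\le1.
\end{equation}

\emph{Step 1: the measure $Q\dd u$ is regular.}
By \eqref{eq:tail}, its mass on $I_1$ is at most $C/m$. For $v\ge1/m$, \eqref{eq:tail} and monotonicity give $Q(1-v^2)\le C/v$. The substitution $u=1-v^2$ then shows that every cell has mass at most $C/m$. This is enough when $u+\delta\ge1/6$. If $u+\delta<1/6$ and $u'$ lies in the same cell as $u$, then $u'+\delta\le3(u+\delta)<1/2$. Hence
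\[
Q(u')\le\Phi^{-1}(u'+\delta)\le C\omega(u).
\]
Cells have length at most $2/m$, so regularity follows. We have also shown that $\min\{1,Q(u)\}\le C\omega(u)$.

\emph{Step 2: comparison of $B$ with $\ell$.}
By \eqref{eq:good}, $b/\varepsilon$ is at most $2Q$ plus a non-negative function of negligible integral. Thus $B$ is regular. Put $\ell_z(u)=\mu_z^{-1}\int_0^uQ_z$. Then $B[0,u]=\E[(1-\mu_Z)\ell_Z(u)]/\varepsilon$, and
\[
\mu_Z\{\ell_Z(u)-\ell(u)\}=(1-\mu_Z)\ell(u)-\int_0^u(Q-Q_Z).
\]
The last integral is at most $1-\mu_Z$. It is also at most $\int_0^{Q(u)}(F_Z-F)\dd x\le TQ(u)$. Since $\ell(u)\le\min\{1,Q(u)\}$, we obtain $|\ell_Z(u)-\ell(u)|\le C(T+1/n)\omega(u)$ on $\{T\le t_0\}$. Consequently,
\begin{equation}\label{eq:B}
|B[0,u]-\ell(u)|\le\frac{C\omega(u)}{\varepsilon}\,\E[(T+1/n)^2]+\frac{e^{-nt_0}}{\varepsilon}\le\frac{C\omega(u)}m.
\end{equation}

\emph{Step 3: comparison of $A$ with $\ell$.}
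Let $h$ be the orthogonal projection of $(b-a)/\varepsilon$ onto the polynomials of degree less than $m$, that is,
\[
h=\frac1\varepsilon\sum_{i<m}(2i+1)P_i\int_0^1P_i(b-a)\dd u,
\qquad
P_i(u)=\sum_{l=0}^i(-1)^{i-l}\binom il^2u^l(1-u)^{i-l}.
\]
The shifted Legendre polynomial $P_i$ is bounded by $1$ on $[0,1]$. Its Bernstein coefficients in degree $i$ are bounded by $2^i$. Its coefficients in the basis $(p_k)$ are convex combinations of these. By \eqref{eq:test}, the number $\sigma=\sup_{[0,1]}|h|\le Cm^3(2/3)^m$ is negligible. The non-negative measures
\[
A'=A+(\sigma+h)\dd u,\qquad B'=B+\sigma\dd u
\]
have the same moments of orders $0,\ldots,m-1$, and $B'$ is regular.

We use the Chebyshev--Markov--Stieltjes inequality \citep[Section 2.5]{Akhiezer1965} in the following form. If two finite, absolutely continuous, non-negative measures $\nu_1,\nu_2$ on $[0,1]$ have the same moments of orders $0,\ldots,2p$, then
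\[
|\nu_1[0,u]-\nu_2[0,u]|\le\int P^2\dd\nu_2
\]
for every real polynomial $P$ of degree at most $p$ with $P(u)\ge1$.

Let $l$ be the largest odd integer with $\kappa(l-1)\le m-1$, so that $l\ge cm$. The function
\[
D(v)=\frac{\sin(l\arcsin(v/2))}{lv/2}
\]
is an even polynomial of degree $l-1$. It satisfies $D(0)=1$ and $|D(v)|\le\min\{1,2/(l|v|)\}$ on $[-2,2]$. With $v_0=\sqrt{1-u}$, the formula
\[
P(1-v^2)=D^\kappa(v-v_0)+D^\kappa(v+v_0)
\]
defines a polynomial $P$ of degree at most $(m-1)/2$. We have $P(u)\ge1$, and $P^2(u')\le C\{1+\rho(u,u')\}^{-\kappa}$ on $[0,1]$. Applying the inequality to $A'$ and $B'$, and using \eqref{eq:regular} and \eqref{eq:B}, we get
\begin{equation}\label{eq:A}
|A[0,u]-\ell(u)|\le C\omega(u)/m.
\end{equation}
By Step 1 and \eqref{eq:A} at the endpoints of the cells, $A$ is regular.

\emph{Step 4: passage from $U$ to $Y$.}
Let $u=F(x)$, so that $\ell(u)=\E[X\one_{\{X\le x\}}]$. Since $F(Y)<U$ almost surely,
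\[
0\le\Pp(Y\le x)-A[0,u]\le\Pp(F(Y)\le u<U).
\]
In view of \eqref{eq:A}, it remains to bound the last probability.

Let $Z'$ be the tilt corresponding to the time $\min\{T,t_0\}$, and put
\[
g_y(u')=\Pp\big(F(y)<u'\le F_{Z'}(y)\big).
\]
The function $g_y(u')/\varepsilon$ is at most the density \eqref{eq:coupling}. Their difference has total integral $\E[\mu_{Z'}-\mu_Z]/\varepsilon$, which is negligible.

Fix $y$ with $0<F(y)<1$, and put $v_y=\sqrt{1-F(y)}$. By \eqref{eq:speed} and \eqref{eq:tail}, there is $C_1=C_1(\eta)$ such that $\partial_tF_z(y)\le C_1(v_y+1/m)$ for $t\le t_0$. Up to time $t_0$, therefore, $F_z(y)$ needs time at least $1/m\ge1/n$ to increase by
\[
s_y=C_1(v_y+1/m)/m.
\]
Since $T$ is exponential with mean $1/n$, it follows that $g_y(u'+s_y)\le e^{-1}g_y(u')$ for $u'>F(y)$. If $U_y$ has density proportional to $g_y$, then
\[
\Pp(U_y-F(y)>is_y)\le e^{-i},\qquad i=1,2,\ldots.
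\]
On the complementary event,
\[
\rho(F(y),U_y)\le m\min\{v_y,\ is_y/v_y\}\le1+2C_1i,
\]
as one sees by treating $v_y\le1/m$ and $v_y>1/m$ separately. Thus $\rho(F(y),U_y)$ has an exponential tail, uniformly in $y$, and is at most $1+2C_1$ with probability at least $1/2$. If $F(y)\le u$, these two facts and the triangle inequality give
\[
\Pp(U_y>u)\le Ce^{-c\rho(F(y),u)}\le C\,\E\big[\{1+\rho(u,U_y)\}^{-\kappa}\big].
\]
Multiply by $\varepsilon^{-1}\int g_y$ and integrate over these $y$. Up to a negligible term,
\[
\Pp(F(Y)\le u<U)\le C\int\{1+\rho(u,u')\}^{-\kappa}A({\rm d}u').
\]
Since $A$ is regular, \eqref{eq:regular} completes the proof.
\end{proof}

\begin{theorem}\label{thm:rigid}
For every $\eta\in(0,1/2]$ there is a constant $C_\eta$ with the following property. Let $F$ be a population of mean one with $\eta\le G\le1-\eta$, and suppose that $\beta_{m,n}(F)\le3^{-m}/n$ for some $n\ge m\ge2$. Then there is $\alpha\in[\eta/5,\,4/\eta^2]$ such that
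\[
d(F)\le\sup_x|F(x)-\Phi_{\alpha,\alpha}(x)|\le\frac{C_\eta}{m}.
\]
\end{theorem}

\begin{proof}
Take $\alpha=1/\theta$ as above, and fix $x_0>0$. The gamma Stein equation \citep{Luk1994}
\begin{equation}\label{eq:stein}
\theta x\varphi'(x)+(1-x)\varphi(x)=\one_{\{x\le x_0\}}-\Phi(x_0)
\end{equation}
has the continuous solution equal to $\{1-\Phi(x_0)\}\psi_0$ on $(0,x_0]$ and to $\Phi(x_0)\psi_1$ on $(x_0,\infty)$, where
\[
\psi_0(x)=\frac{\Phi(x)}{\theta x\Phi'(x)}=\alpha\int_0^1s^{\alpha-1}e^{\alpha x(1-s)}\dd s,
\qquad
\psi_1(x)=\frac{1-\Phi(x)}{\theta x\Phi'(x)}=\alpha\int_1^\infty s^{\alpha-1}e^{\alpha x(1-s)}\dd s.
\]
We take $\varphi'$ to be the left derivative, so that \eqref{eq:stein} holds at every $x>0$.

The integrals show that $\varphi$ is convex and increasing on $(0,x_0]$, and that it is convex and decreases to zero on $[x_0,\infty)$. Hence $0\le\varphi\le\varphi(x_0)\le\max\{\psi_0(1),\psi_1(1)\}\le C$. By \eqref{eq:stein}, $\varphi'$ jumps by $-\alpha/x_0$ at $x_0$. Its two one-sided values there have opposite signs, so each is at most $\alpha/x_0$ in absolute value. Treating $(0,x_0)$, $\{x_0\}$ and $(x_0,\infty)$ in turn, we find
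\begin{equation}\label{eq:variation}
\int(x+x_0)\,|{\rm d}\varphi'(x)|\le2\alpha+2\alpha+2\int_{x_0}^\infty x\varphi''(x)\dd x\le6\alpha+2\varphi(x_0)\le C.
\end{equation}

Take expectations in \eqref{eq:stein}, and use \eqref{eq:ibp} together with $\varphi'(y)=-\int_{[y,\infty)}{\rm d}\varphi'$. This gives
\begin{align*}
F(x_0)-\Phi(x_0)&=\theta\big\{\E[X\varphi'(X)]-\E[\varphi'(Y)]\big\}+\E[(r(X)-X)\varphi(X)]\\
&=\theta\int\big\{\Pp(Y\le x)-\E[X\one_{\{X\le x\}}]\big\}\dd\varphi'(x)+\E[(r(X)-X)\varphi(X)].
\end{align*}
By \eqref{eq:tail}, the last term is at most $C/n$ in absolute value. Suppose that $x_0\ge x_*=\Phi^{-1}(\delta/2)$. Then
\[
\omega(F(x))\le\{\Phi(x)+2\delta\}^\theta\le\{\Phi(x)+4\Phi(x_0)\}^\theta\le C(x+x_0).
\]
Proposition \ref{prop:compare} and \eqref{eq:variation} now yield $|F(x_0)-\Phi(x_0)|\le C/m$ for all $x_0\ge x_*$. For $x<x_*$, monotonicity places both $F(x)$ and $\Phi(x)$ in $[0,\delta/2+C/m]$. Hence $\delta\le\delta/2+C/m$, and the theorem follows.
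\end{proof}

\begin{corollary}\label{cor:bias}
Let $F$ be any population that is not gamma, and let $\eta=\min\{G,1-G\}$. Then $d(F)>0$, and for every $m\ge2$ with $m>C_\eta/d(F)$,
\[
\max_{j\le k}\big|\E[\widehat{IG}_m(j,k)]-IG_m(j,k)\big|>\frac{3^{-m}}n\qquad\text{for all }n\ge m.
\]
\end{corollary}

\begin{proof}
A non-degenerate weak limit of gamma laws is gamma, as their Laplace transforms $(1+z/\lambda)^{-\alpha}$ show. Hence $d(F)>0$, and the claim is the contrapositive of Theorem \ref{thm:rigid}.
\end{proof}

\begin{remark}
The order $1/n$ in Corollary \ref{cor:bias} is exact whenever $\E[X^2]<\infty$. In that case $1-\mu_z\le z\,\E[X^2]$, and the argument leading to \eqref{eq:good} gives $\varepsilon=O(1/n)$. By \eqref{eq:bias}, $\beta_{m,n}(F)\le2\varepsilon$.
\end{remark}

\section{Unbiasedness for discrete populations}\label{sec:4}

Our aim in this section is to construct exactly unbiased populations with as few support points as possible. Let $F$ have $N\ge2$ support points $0<x_1<\cdots<x_N$. Put $u_0=0$, $u_i=F(x_i)$ and $\Delta_i=x_{i+1}-x_i$. Then $Q=x_i$ on the interval $(u_{i-1},u_i)$, which we call the $i$th \emph{step}.

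The first result is a quantitative form of the sign-change argument familiar from the theory of moments \citep{KarlinStudden1966}.

\begin{proposition}\label{prop:sign}
On $(0,u_1)$ we have $a=0$ and $b>0$. There is a polynomial $w$ of degree $2N-3$, with leading coefficient $-1$, such that
\[
0<w\le1\quad\text{on }(0,u_1),\qquad w(a-b)\ge w^2b\quad\text{almost everywhere on }(u_1,1).
\]
\end{proposition}

\begin{proof}
We have $b\ge x_1\varepsilon>0$ everywhere. On the $i$th step,
\[
a(u)=\sum_{l<i}\Delta_l\,\Pp(F_Z(x_l)\ge u).
\]
In particular $a=0$ on the first step. By \eqref{eq:speed}, $F_z(x_l)$ needs time at least $\log(u'/u)$ to move from $u$ to $u'>u$. Since $T$ is exponential with rate $n$, the function $u^na(u)$ is non-increasing on each step. The same is therefore true of $ua(u)/b(u)$.

For $i\ge2$, let $v_i$ be the supremum of the points of the $i$th step at which $a\ge b$, with $v_i=u_{i-1}$ if there are none. On that step, $a(u)/b(u)\ge v_i/u$ for $u<v_i$, and $a(u)/b(u)\le v_i/u$ for $u>v_i$. Thus
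\[
(v_i-u)\{a(u)-b(u)\}\ge(v_i-u)^2b(u).
\]
Now take
\[
w(u)=\prod_{i=2}^N(v_i-u)\prod_{i=2}^{N-1}(u_i-u).
\]
On the first step all factors lie in $(0,1]$. On the $i$th step, with $i\ge2$, the factors of index less than $i$ come in pairs of equal sign. So $w(u)$ equals $v_i-u$ times a number in $[0,1]$, and the claim follows.
\end{proof}

We next study populations close to a point mass. For $1\le i,l<N$, put
\[
\pi_i=\Pp(x_i\le Y<x_{i+1}),\qquad
M_{il}=\min\{u_i,u_l\}-u_iu_l,\qquad
\pi_i^0=\frac{\Delta_i(M\Delta)_i}{\Delta^{\top}M\Delta}.
\]
The matrix $M$ is positive definite, being the covariance matrix of the indicators $\one_{\{X>x_i\}}$. Both $\pi$ and $\pi^0$ are probability vectors with positive entries.

\begin{proposition}\label{prop:limit}
Fix $n,N\ge2$ and $s>0$. Along any sequence of $N$-point populations with $x_1\ge s$ and $G\to0$, the measure $A-\sum_{i<N}\pi_i\delta_{u_i}$ tends weakly to zero, where $\delta_u$ is the unit mass at $u$. If moreover $x_1\to1$ and $x_N\to1$, then $B$ tends to the uniform law and $\pi_i/\pi_i^0\to1$.
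\end{proposition}

\begin{proof}
Let $X'$ be an independent copy of $X$. Then
\[
F_z(x_i)-u_i=\frac{zK_i(z)}{\LL(z)},\qquad\text{where}\quad
K_i(z)=\E\left[\one_{\{X\le x_i<X'\}}\int_X^{X'}e^{-zy}\dd y\right].
\]
The function $K_i$ is decreasing, and $K_i(0)=(M\Delta)_i\le G$.

Given $x_i\le Y<x_{i+1}$, the non-negative variable $U-u_i$ has mean
\[
\frac{\E[\{F_Z(x_i)-u_i\}^2]}{2\,\E[F_Z(x_i)-u_i]}.
\]
This is half the average of $F_z(x_i)-u_i$ with respect to the weight $zK_i(z)\mu_z\LL^{n-1}(z)\dd z$. We have $s\le\mu_z\le1$ and $e^{-z}\le\LL(z)\le e^{-sz}$. Hence, for $R\ge1$, the proportion of the weight on $(R,\infty)$ is at most
\[
\int_R^\infty ze^{-(n-1)sz}\dd z\Big/\Big(s\int_0^1ze^{-(n-1)z}\dd z\Big),
\]
which tends to zero as $R\to\infty$. On $[0,R]$ we have $F_z(x_i)-u_i\le Re^RG\to0$. The conditional mean therefore tends to zero, and this proves the first claim.

Now suppose that $x_1,x_N\to1$. The density $b/\varepsilon$ lies between $x_1$ and $x_N/x_1$, so it tends to $1$ uniformly. Also, $e^{-zx_N}\le K_i(z)/K_i(0)\le e^{-zx_1}$. By dominated convergence,
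\[
\varepsilon\pi_i=\Delta_i\int_0^\infty zK_i(z)\,n\mu_z\LL^{n-1}(z)\dd z=\Delta_i(M\Delta)_i\{1/n+o(1)\}.
\]
Normalizing gives $\pi_i/\pi_i^0\to1$.
\end{proof}

Let $\Omega$ be the set of pairs $\xi=(u,\gamma)$ in which $0<u_1<\cdots<u_{N-1}<1$ and $\gamma$ is a probability vector with $N-1$ positive entries. We regard $\Omega$ as an open subset of $\mathbb R^{2N-3}$. The $N$-point populations of mean one are parametrized by $(\tau,\xi)\in(0,1)\times\Omega$ through
\[
x_1=1-\tau,\qquad\Delta_i=\frac{\tau\gamma_i}{\sum_l\gamma_l(1-u_l)}.
\]
The vector $\pi^0$ depends only on $\xi$. For $l=1,\ldots,2N-3$, define
\[
\Psi_l(\tau,\xi)=\int u^l\dd(A-B)\quad\text{if }\tau>0,
\qquad
\Psi_l(0,\xi)=\sum_{i<N}\pi_i^0u_i^l-\frac1{l+1}.
\]
The map $\Psi$ is continuous on $[0,1)\times\Omega$. This follows from dominated convergence for $\tau>0$, and from Proposition \ref{prop:limit} at $\tau=0$.

We find zeros of $\Psi$ by topological degree, a tool used for quadrature formulas by \cite{Barrow1978}. In our problem, both measures depend on the unknown population.

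\begin{proposition}\label{prop:branch}
Let $n,N\ge2$ and $0<\tau_0<1$. The zero set of $\Psi$ in $[0,\tau_0]\times\Omega$ is compact and has exactly one point with $\tau=0$. It contains a connected set that joins this point to $\{\tau=\tau_0\}$.
\end{proposition}

\begin{proof}
\emph{Step 1: the equation at $\tau=0$.}
Fix $u$ and a positive probability vector $q$. The equations $y_i(My)_i=q_i$ describe the critical points, on the positive orthant, of
\[
y\longmapsto\tfrac12\,y^\top My-\sum_iq_i\log y_i.
\]
This function is strictly convex, and it tends to infinity at the boundary and at infinity. So there is exactly one solution; this is the standard variational argument for matrix scaling. It follows that $\xi\mapsto(u,\pi^0)$ is a bijection of $\Omega$ onto itself.

Two probability laws with $N-1$ atoms each and the same moments up to order $2N-3$ coincide. Hence $\Psi(0,\cdot)$ is injective. It vanishes exactly when $(u,\pi^0)$ is the Gauss--Legendre rule on $[0,1]$ with $N-1$ nodes. Being continuous and injective, $\Psi(0,\cdot)$ has Brouwer degree $\pm1$ at this zero.

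\emph{Step 2: compactness.}
Consider a sequence of zeros with $0<\tau\le\tau_0$, and put $s=1-\tau_0$. The populations have mean one and are supported in $[s,\infty)$. Along a subsequence, they converge weakly to a law $F^*$ with $N^*\le N$ atoms and mean at most one. If $N^*=N$, the parameters converge in $(0,\tau_0]\times\Omega$, as required. Assume from now on that $N^*<N$.

We claim that $F^*$ is the unit mass at $1$. Define $\overline Q^{\,*}$ from $F^*$ by the last expression in \eqref{eq:Qbar}. We have $(1-u)Q_z(u)\le1$ and $\LL(z)\le e^{-sz}$. So dominated convergence gives
\begin{equation}\label{eq:limitorth}
\int_0^1(1-u)P(u)\{Q^*(u)-\overline Q^{\,*}(u)\}\dd u=0
\end{equation}
for all polynomials $P$ of degree at most $2N-4$.

Suppose that the claim fails. Jensen's inequality then gives $n\int_0^\infty\LL^*(z)^n\dd z>1$. Hence $Q^*-\overline Q^{\,*}$ is a negative constant on the first step of $Q^*$. On each of the other $N^*-1$ steps it is non-increasing. For each such step, choose one root at its left endpoint and one root in its closure that separates the positive values from the negative values. This produces a non-zero polynomial $P$ of degree $2N^*-2\le2N-4$ with $P\,(Q^*-\overline Q^{\,*})\ge0$ almost everywhere. The inequality is strict on the first step, which contradicts \eqref{eq:limitorth}. This proves the claim.

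It follows that $G\le\E|X-1|=2\,\E[(1-X)_+]\to0$. Pass to a further subsequence along which $u_i\to u_i^*$, $\pi_i\to\pi_i^*$ and $B\to B^*$ weakly. Since $b/\varepsilon\ge s$, we have $B^*\ge s\dd u$. By Proposition \ref{prop:limit}, $\sum_i\pi_i^*\delta_{u_i^*}$ has the same moments as $B^*$ up to order $2N-3$.

Suppose that some $\pi_i^*$ vanished, that two of the $u_i^*$ coincided, or that some $u_i^*$ belonged to $\{0,1\}$. Then a non-zero polynomial of degree at most $2N-3$, non-negative on $[0,1]$, would vanish on the support of $\sum_i\pi_i^*\delta_{u_i^*}$. Its integral against $B^*$ would be positive, a contradiction.

So none of these cases occurs, and all the probabilities $u_i-u_{i-1}$ stay away from zero. This forces $x_1,x_N\to1$, and in particular $\tau\to0$. By Proposition \ref{prop:limit}, $\pi_i^0\to\pi_i^*>0$. The matrix $M$ has a positive definite limit, and $\pi_i^0\le\gamma_i/(\gamma^\top M\gamma)$. Hence each $\gamma_i$ stays away from zero, and a subsequence converges in $\{0\}\times\Omega$. Compactness follows.

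\emph{Step 3: continuation.}
We use the continuation theorem of \cite{LeraySchauder1934}; see also \cite{Mawhin1999}. It states the following. Let $\Omega\subset\mathbb R^p$ be open, and let $\Psi:[0,\tau_0]\times\Omega\to\mathbb R^p$ be continuous with compact zero set. If $\Psi(0,\cdot)$ has non-zero degree, then some connected set of zeros meets both $\{\tau=0\}$ and $\{\tau=\tau_0\}$. Steps 1 and 2 verify these hypotheses.
\end{proof}

\begin{theorem}\label{thm:atoms}
Let $n\ge m\ge2$. The smallest number of support points of a population with $\beta_{m,n}(F)=0$ is exactly
\[
\lceil m/2\rceil+1.
\]
For every $s\in(0,1)$, this number is attained by a population whose smallest value is $s$ times its mean.
\end{theorem}

\begin{proof}
Let $F$ have $N$ support points, and let $w$ be given by Proposition \ref{prop:sign}. The function $(u-u_1)w(u)\{a(u)-b(u)\}$ is non-negative almost everywhere and positive on $(0,u_1)$. So $A$ and $B$ cannot have the same moments up to order $2N-2$. If $\beta_{m,n}(F)=0$, Proposition \ref{prop:bias} therefore gives $2N-2\ge m$.

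Conversely, let $N=\lceil m/2\rceil+1$, so that $2N-3\ge m-1$. By Proposition \ref{prop:bias}, every zero of $\Psi$ with $\tau>0$ satisfies $\beta_{m,n}(F)=0$. Proposition \ref{prop:branch} provides such a zero with $\tau=1-s$.
\end{proof}

To compare these populations with Theorem \ref{thm:rigid}, we need to control their Gini coefficient.

\begin{theorem}\label{thm:gini}
For every $\eta\in(0,1/2]$ there is $m_\eta$ such that the following holds. If $n\ge m\ge m_\eta$ and $0<g\le1-\eta$, then some population with $\lceil m/2\rceil+1$ support points has $G=g$ and $\beta_{m,n}(F)=0$.
\end{theorem}

\begin{proof}
Let $N=\lceil m/2\rceil+1$. The Gini coefficient extends continuously to $[0,1)\times\Omega$, with value zero at $\tau=0$. By the connectedness in Proposition \ref{prop:branch}, it suffices to show that every zero of $\Psi$ with $x_1=s$ has $G>1-\eta$ when $s$ is small enough. Here $s$ may depend on $n$ and $\eta$.

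Suppose instead that such a zero has $G\le1-\eta$, with $s<\eta/2$. The polynomial $w$ of Proposition \ref{prop:sign} satisfies $\int w(a-b)\dd u=0$. On $(0,u_1)$ we have $b\le\E[s/\mu_Z]=\E[ns/S_n]$. The ratio $ns/S_n$ is always at most $1$, and it is at most $n\sqrt s$ if some observation exceeds $\sqrt s$. Therefore
\begin{equation}\label{eq:edge}
\int_{u_1}^1w^2b\dd u\le\int_0^{u_1}wb\dd u\le u_1\big\{F^n(\sqrt s)+n\sqrt s\big\}.
\end{equation}

We now bound the left side from below, with constants that depend only on $\eta$. From
\[
\eta\le\int_0^\infty(1-F)^2\dd x\le\eta/2+1-F(\eta/2)
\]
we get $u_1\le F(\eta/2)\le1-\eta/2$. By \eqref{eq:order}, $T\le\eta/4$ implies $Q_Z\ge\eta/2$ on $J=(1-\eta/4,1)$. Put $z_1=\eta/8$. If $T\ge z_1$, then $Z\ge z_1$, and so
\[
1-\mu_Z\ge1-\mu_{z_1}\ge\E\big[(1-X)(e^{-z_1X}-e^{-z_1})\big]\ge cu_1.
\]
In the last inequality we kept only the event $\{X=s\}$, since the integrand is non-negative and $s<1/4$. As $\Pp(\eta/8\le T\le\eta/4)\ge c^n$, we conclude that $b\ge c^nu_1$ on $J$.

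The polynomial $-w$ is monic of degree $p=2N-3\le n$. The minimal property of Legendre polynomials gives
\[
\int_Jw^2\dd u\ge\frac{|J|^{2p+1}}{(2p+1)\binom{2p}p^2}\ge c^n.
\]
Inserting both bounds in \eqref{eq:edge}, we obtain $F^n(\sqrt s)+n\sqrt s\ge c_1^n$ for some $c_1=c_1(\eta)\in(0,1)$. If $n\sqrt s\le c_1^n/2$, then $F(\sqrt s)\ge c_1/2$. Consequently,
\[
G=\int_0^\infty F(1-F)\dd x\ge F(\sqrt s)(1-\sqrt s)\ge c_1/4.
\]

Theorem \ref{thm:rigid} now applies with $\eta'=\min\{\eta,c_1/4\}$. It gives
\[
c_1/2\le\Phi_{\alpha,\alpha}(\sqrt s)+C_{\eta'}/m
\]
for some $\alpha\in[\eta'/5,\,4/\eta'^2]$. As $s\to0$, the first term on the right tends to zero uniformly in such $\alpha$. For $m\ge m_\eta=\max\{2,4C_{\eta'}/c_1\}$ and small $s$, this is a contradiction.
\end{proof}

\begin{corollary}\label{cor:sharp}
Let $\eta\in(0,1/2]$. For all $n\ge m\ge m_\eta$ and all $g\in[\eta,1-\eta]$,
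\[
\frac1{m+3}\le\sup\big\{d(F):\ G=g,\ \beta_{m,n}(F)=0\big\}\le\frac{C_\eta}m.
\]
\end{corollary}

\begin{proof}
The upper bound is Theorem \ref{thm:rigid}. The population of Theorem \ref{thm:gini} has an atom of mass at least $1/N$, where $N=\lceil m/2\rceil+1$. Its Kolmogorov distance from every continuous law is therefore at least $1/(2N)\ge1/(m+3)$.
\end{proof}

\begin{remark}
By Proposition \ref{prop:bias}, $\beta_{m,n}(F)=0$ implies $\beta_{m',n}(F)=0$ for $2\le m'\le m$. At sample size $n$, the populations constructed here thus give unbiased estimators of all extended Gini indices of order at most $m$. By linearity, the same holds for the linear order-statistic indices of \cite{VS-linear} of those orders.
\end{remark}

\section{Illustrative examples}\label{sec:5}

We describe the smallest cases of Theorem \ref{thm:atoms}, without normalizing the mean. Let $m=2$, and let $X$ equal $1$ with probability $1-q$ and $R>1$ with probability $q$. Then
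\[
G=\frac{q(1-q)(R-1)}{1-q+qR}.
\]
For $n=2$, the estimator has mean $2q(1-q)(R-1)/(1+R)$. It is therefore unbiased exactly when $q=1/2$, whatever the value of $R$. For $n=3$, its mean is
\[
3q(1-q)(R-1)\left\{\frac{1-q}{2+R}+\frac q{1+2R}\right\}.
\]
With $R=4$, unbiasedness reduces to $3q^2-8q+3=0$, that is, to $q=(4-\sqrt7)/3$. Thus the extremal population depends on $n$, although its number of support points does not.

For $m=4$ and any $n\ge4$, three income levels are enough to make all six estimators with $j<k$ unbiased, and two levels are not. Let $s\to1$ in Theorem \ref{thm:atoms}. By Proposition \ref{prop:branch}, the cumulative probabilities tend to the Gauss--Legendre nodes $(3\pm\sqrt3)/6$. The population shares of the three levels therefore tend to
\[
\frac{3-\sqrt3}6,\qquad\frac1{\sqrt3},\qquad\frac{3-\sqrt3}6.
\]

\section{Concluding remarks}\label{sec:6}

We measured how far the gamma assumption can be relaxed when the extended Gini index estimators of order $m$ are required to be unbiased at one sample size. For positive populations with finite mean and a Gini coefficient bounded away from $0$ and $1$, the largest possible Kolmogorov distance from the gamma family is of exact order $1/m$, uniformly in the sample size. This order is attained by populations with $\lceil m/2\rceil+1$ support points, the fewest possible for a non-degenerate law. They are obtained by deforming the Gauss--Legendre rule. We have not optimized the tolerance $3^{-m}$ or the constant $C_\eta$, and we make no claim of uniformity as the Gini coefficient approaches $0$ or $1$.

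\end{document}
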